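# On learning the others' predictor in multiagent ski rental

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiagent ski rental, agents pledge money toward a group license of price $B$, guided by a predictor for the pledges of the others. We ask whether this predictor can be learned. Seasons are drawn independently from an unknown distribution, which may correlate the days of a season arbitrarily but never makes the license free on day 1. The agent's expected cost is compared with that of the best pledge schedule for this distribution.

If the daily totals are public, the optimal ratio after $K$ seasons is $1+\sqrt B/K^{1/4}$ up to logarithmic factors, and $O(B^2\log B)$ seasons give a constant ratio. In the original model the agent sees only the success or failure of its pledges. There, a polynomial-time learner follows the same curve for $K\le B^{2/3}$.

Our main theorem shows that this cannot continue. For large $B$ and $2\le\kappa\le c\log B/\log\log B$, every learner with success/failure feedback still has ratio at least $B^{c/\log\kappa}$ on some distribution after $B^\kappa$ seasons. Here $c>0$ is an absolute constant. The bound needs no complexity assumption and holds with perfect self-predictions. We also determine, up to a constant factor, the optimal ratio for a distributional predictor with a known bound on its total variation error.

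## 1 Introduction

Predictions can improve an online algorithm well beyond its worst-case guarantee [PSK18]. For a single agent, there is also a good account of where they come from. In ski rental, samples of past seasons suffice [DKT+21], and the effect of an inaccurate distribution has been quantified [CD26].

Istrate, Bonchiş and Bogdan [IBB25, IBB24] brought predictions to the online games of Engelberg and Naor [EN16]. Their agents have a *self-predictor* and an *others' predictor*. In their test case, multiagent ski rental, agents pledge toward a license and are told only whether it was bought. The others' predictor turns out to be decisive: when it is pessimal, even a perfect self-predictor does not improve the optimal deterministic ratio. Their analysis treats this predictor as either perfect or pessimal. They leave open the regime in between, as well as predictions that depend on earlier interactions.

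There is reason to expect that such predictions can be learned. A pledge is a posted price, and a single posted price can be learned from accept/reject feedback [KL03]. Sequences of prices or thresholds can be learned from bandit feedback in polynomially many rounds when the values they face are independent [GKSW24, SW24]. The linear regret bound of [SW24] concerns adversarial real-valued sequences. A mixed strategy of another agent is not adversarial, but it correlates the pledges of different days. We show that this correlation is enough to defeat learning. A different group model, with evenly shared costs, is studied in [WSB+25].

**Our Contributions.** We take the point of view of one agent facing stationary opponents, and ask two questions:

- What ratio is possible with an imperfect others' predictor, or with one learned from $K$ past seasons?
- Can an agent that sees only success or failure eventually play as if it knew the others' strategy?

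The answers appear in Table 1. Ratios are measured against the best schedule for the true distribution, in the model of Section 2.

- For a predictor with a known error bound, we find the optimal ratio up to a constant factor (Theorem 1).
- When daily totals are public, we find the whole learning curve up to a factor $\log^{1/4}B$ (Theorem 2).
- **For the first $B^{2/3}$ seasons, hiding the totals costs only logarithmic factors** (Theorem 3).
- **With hidden totals, every fixed polynomial number of seasons leaves a polynomial ratio** (Theorem 4). Even $B^{c\log B/\log\log B}$ seasons leave a ratio of $B^{\Omega(1/\log\log B)}$. The learner may be randomized, fully adaptive and computationally unbounded.

**Table 1.** Optimal ratios. The notation $\tilde\Theta,\tilde O$ hides powers of $\log B$.

| Information about the others | Optimal ratio | Theorem |
|---|---|---|
| none | $\Theta(\sqrt B)$ | 1 |
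| predictor with error at most $\eta$ | $\Theta(1+\min\{\eta B,\eta^{1/4}\sqrt B\})$ | 1 |
| $K$ seasons, totals public | $\tilde\Theta(1+\sqrt B/K^{1/4})$ | 2 |
| $K\le B^{2/3}$ seasons, success/failure | $\tilde\Theta(\sqrt B/K^{1/4})$ | 2, 3 |
| $B^\kappa$ seasons, success/failure, $2\le\kappa\le\frac{c\log B}{\log\log B}$ | between $B^{c/\log\kappa}$ and $\tilde O(B^{1/3})$ | 3, 4 |

**Broader Impact.** A platform that collects pledges decides whether to publish the totals of unsuccessful days. In the worst case, this decision determines whether participants can learn a good response from polynomially much experience.

**Outline.** Section 2 gives the model and a tool shared by the upper bounds. Section 3 treats imperfect predictors. Sections 4 and 5 give the learners, and Section 6 gives the main theorem. Sections 7 and 8 discuss limitations and open problems. Proofs are in the Supplemental Material.

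## 2 Preliminaries

Throughout, $B$ is a sufficiently large integer, and implied constants are absolute.

### 2.1 Repeated multiagent ski rental

As in [IBB25], the *price* $p_t$ is the amount that the other agents leave unpledged on day $t$. A successful pledge is paid in full. An unsuccessful pledge is void, and the agent rents for that day at cost 1.

**Definition 1.** A *season* consists of prices $p\in\{0,\dots,B\}^B$ with $p_1\ge1$ and an active time $T\in\{1,\dots,B\}$. A *schedule* is a vector of pledges $w\in\{0,\dots,B\}^B$. It *buys* on the first day $t\le T$ with $w_t\ge p_t$, at total cost $t-1+w_t$. If there is no such day, its cost is $T$.

For a distribution $D$ on seasons, let $C(w)$ be the expected cost of $w$. Let $w^*$ minimize $C$, and put $C^*=C(w^*)$.

Thus $w^*$ is a best response for an agent whose predictor gives $D$ exactly. All costs lie in $[1,2B]$. Any distribution of prices can be produced by one other agent playing a mixed strategy.

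**Observation 1.** The bound $T\le B$ costs at most a factor 2, since an agent still active on day $B+1$ can buy alone. The condition $p_1\ge1$ excludes seasons of optimal cost zero. Such seasons force a zero pledge on day 1 in [IBB25], which explains why the uninformed ratio is $B+1$ there and $\Theta(\sqrt B)$ here.

**Definition 2.** A *learner* plays $K$ independent seasons from an unknown $D$, choosing each schedule from its earlier observations. It then outputs a schedule $w$. Its *ratio* is $\sup_D \mathbb E[C(w)]/C^*$.

With *transparent* feedback, the learner sees the price on each day that it plays. With *one-bit* feedback, it sees only whether its pledge succeeded. The optimal ratios are denoted by $\rho_{\rm tr}(K)$ and $\rho_{\rm bit}(K)$, so that $\rho_{\rm tr}(K)\le\rho_{\rm bit}(K)$.

**Observation 2.** All our lower bounds have $T=B$ in every season, so they hold with a perfect self-predictor. Our learners need no self-predictor.

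### 2.2 Dominating the best response

Fix a target ratio $1\le\rho\le\sqrt B$, and put
$$m=\lceil B/\rho^2\rceil,\qquad u=\lfloor B/\rho\rfloor .$$
A *prefix* $v$ specifies pledges for the first $m$ days. Its *completion* $\bar v$ pledges $\min\{B,\lfloor\rho t\rfloor\}$ on each day $t>m$. Define
$$h_t(v)=v_t\Pr[v\text{ buys on day }t],\qquad H(v)=\sum_{t\le m}h_t(v).$$
Let $w^\circ$ be the prefix $w^\circ_t=\min\{w^*_t,u\}$. Inequalities between prefixes are coordinatewise.

**Lemma 1.** We have $H(w^\circ)\le C^*$. Every prefix $v\ge w^\circ$ satisfies $C(\bar v)\le H(v)+3\rho C^*$.

It therefore suffices to overbid $w^\circ$ cheaply. Hats will denote quantities computed under an estimate $\widehat D$ of $D$. Given budgets $\theta_1,\dots,\theta_m\ge0$, the *budget rule* chooses $v_1,\dots,v_m$ in order. It takes $v_t$ to be the largest $y\in\{0,\dots,u\}$ such that
$$y\cdot\widehat{\Pr}[\,v\text{ has not bought before day }t,\ t\le T,\ p_t\le y\,]\le\theta_t .$$

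**Lemma 2.** The budget rule gives $\widehat H(v)\le\sum_t\theta_t$. If $\theta_t\ge\widehat h_t(w^\circ)$ for all $t$, it also gives $v\ge w^\circ$.

## 3 Multiagent Ski Rental with Imperfect Others' Predictions

We first give the agent a predictor and no experience.

**Theorem 1.** Suppose the agent is given $\eta\in[0,1]$ and a distribution $\widehat D$ on seasons within total variation distance $\eta$ of $D$. The best ratio that it can guarantee is
$$\Theta\big(1+\min\{\eta B,\ \eta^{1/4}\sqrt B\}\big).$$
The upper bound is deterministic, and the lower bound holds for randomized agents.

For $\eta\le B^{-2/3}$, following the predictor attains this bound. For larger errors, the algorithm also pledges on days that look useless, provided that they look harmless. The case $\eta=1$ is that of a pessimal predictor.

## 4 Learning the Others' Predictor from Public Totals

**Theorem 2.** For every $K\ge1$,
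$$\Omega\Big(1+\frac{\sqrt B}{K^{1/4}}\Big)\ \le\ \rho_{\rm tr}(K)\ \le\ O\Big(1+\frac{\sqrt B\,\log^{1/4}B}{K^{1/4}}\Big).$$

The learner searches over budget vectors rather than over schedules. Since $H(w^\circ)\le C^*$, a suitable budget vector has a short description even when $w^*$ does not. An Occam argument [BEHW87] then applies.

## 5 Learning the Others' Predictor from Success and Failure

With one-bit feedback, a past season cannot be replayed under a different schedule. Algorithm 1 instead tests raises on many days at once and discards those that succeed too often. This is in the spirit of Valiant's elimination algorithm [Val84].

Let $U$ be the least power of two that is at least $B/\rho$, and let $\Lambda=\lceil2\ln B\rceil$.

> **Algorithm 1.** Input: a power of two $\theta$ with $1\le\theta\le U$.
>
> Set $v_t=\theta$ for all $t\le m$. For each level $L=2\theta,4\theta,\dots,U$, and within it for each step $s=L/2,L/4,\dots,1$, perform the following *pass*.
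>
> 1. Set $R=\{t\le m:v_t+s\le L\}$.
> 2. Play $\Lambda L/\theta$ seasons, pledging $v_t+s$ on days in $R$ and $v_t$ on the other days $t\le m$. Remove a day from $R$ as soon as the license has been bought on it $12\Lambda$ times in this pass.
> 3. Add $s$ to $v_t$ for every $t$ still in $R$.
>
> Return $\bar v$.

The parameter $\theta$ is a guess for $C^*$. The learner tries $O(\log B)$ guesses and selects among the results.

**Theorem 3.** For $B^{1/3}\le\rho\le\sqrt B$, a polynomial-time learner with one-bit feedback attains ratio $O(\rho\log^2B)$ using $O(B^2\rho^{-4}\log^2B)$ seasons. Consequently,
$$\rho_{\rm bit}(K)=\tilde\Theta\big(\sqrt B/K^{1/4}\big)\qquad\text{for }1\le K\le B^{2/3}.$$

## 6 The Limits of Learning from Success and Failure

**Theorem 4 (main).** There is an absolute constant $c>0$ with the following property. Let $B$ be sufficiently large, and let $2\le\kappa\le c\log B/\log\log B$. Then there is a finite family of distributions $\{D_f\}$, and a number $M$, such that:

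(a) Under each $D_f$, some schedule has expected cost at most $4M$. This is at most 8 times the expected offline optimum.

(b) For uniformly random $f$, every learner with one-bit feedback has expected cost at least $4M\cdot B^{c/\log\kappa}$ in each of its first $\lfloor B^\kappa\rfloor+1$ seasons.

(c) A single distribution $D_0$ is within total variation distance $B^{-1/12}$ of every $D_f$. On any set of at most $\kappa$ days, it gives the prices exactly the same joint law as $D_f$.

In particular, $\rho_{\rm bit}(K)\ge B^{c/\log\kappa}$ for all $K\le B^\kappa$.

The learner may know the family and $D_0$. By (c), the bound therefore holds even for an agent that starts with an accurate predictor and only needs to refine it.

**Corollary 1.** Suppose that a one-bit algorithm has expected total cost at most $\gamma KC^*+B^aK^{1-b}$ for all $D$ and $K$, where $a>0$ and $0<b\le1$ are fixed. Then $\gamma\ge B^{\delta}$ for all large $B$, where $\delta=\delta(a,b)>0$.

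This rules out the usual regret bounds ($\gamma=1$). It also rules out a constant competitive ratio with a polynomial additive term ($b=1$).

**The idea of the proof.** The agent must make large pledges on certain *target days*. These pledges are wasteful in seasons where the others would later have bought the license. The agent can end such seasons more cheaply on earlier *shield days*, but each shield has a cost of its own.

A parity constraint makes one hidden set of shields protect a target perfectly, while other sets of that size occasionally fail. This alone gives only a small gap, because a few spare shields would repair the failures. We therefore arrange that a hidden shield serves many targets, whereas a spare shield adds protection to very few.

Targets are values at points of a vector space, and shields are polynomials on lines. A line has many points, but two polynomials on it agree at only a few. A single multilinear polynomial specifies all the hidden shields consistently. In dimension $d$ over $\mathbb F_q$ there are $q^{2^d}$ such polynomials, and only $q^{O(d)}$ days are needed.

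Several ingredients come from elsewhere. The point–line structure is that of low-degree testing [RS96]. Layered covering requirements appear in red-blue set cover [CDKM00] and in minimum monotone satisfying assignment [ABMP01, DS04]. The correlation between a parity and a conjunction is used for statistical query lower bounds in [Fel12]. Our proof is direct and uses no result from these works.

## 7 Limitations of our results

Theorem 4 does not determine the exponent of $\rho_{\rm bit}(B^\kappa)$. Our bounds on it are $c/\log\kappa$ and $1/3$. The constant $c$ is small, and the hard distributions are artificial.

The learner of Theorem 2 and the algorithm of Theorem 1 for small $\eta$ use exhaustive search. We claim polynomial running time only in Theorem 3.

The learning upper bounds assume that the other agents keep the same mixed strategy. The lower bounds apply to any larger class of opponents as well.

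## 8 Conclusions and Further Directions

An others' predictor that is good up to a constant factor can be learned from polynomially many public totals. In the worst case it cannot be learned from polynomially many successes and failures, although the two kinds of feedback are about equally useful at first.

Is there one $\delta>0$ such that no polynomial number of one-bit seasons gives ratio $B^\delta$? Do $B^{O(\log B)}$ seasons give a constant ratio? Finally, can distributions as hard as ours arise when all the agents are learning?

## A Supplemental Material. Proofs of Theoretical Results

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Fix a season, and let $z\ge1$ be the cost of $w^*$ in it.

Suppose that $w^\circ$ buys on day $t$. Then $w^*$ buys on some day $t'\le t$. If $t'=t$, it pays at least $w^\circ_t$. If $t'<t$, then $w^*_{t'}>w^\circ_{t'}$, so $w^*_{t'}>u\ge w^\circ_t$. In both cases $w^\circ_t\le z$. Taking expectations gives $H(w^\circ)\le C^*$.

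Now let $v\ge w^\circ$. It suffices to show that the rent of $\bar v$, plus any pledge it pays after day $m$, is at most $3\rho z$. This is immediate if $z\ge B/\rho$, because costs are at most $2B$.

Suppose that $z<B/\rho$. If $w^*$ buys on day $t$, then $t\le z+1$ and $w_t^*<B/\rho$. Hence $\bar v_t\ge w^*_t$: for $t\le m$ because $w^\circ_t=w^*_t$, and for $t>m$ because $\rho t>B/\rho$. If $w^*$ does not buy, then $T=z$. Either way, $\bar v$ pays at most $z$ in rent and does not buy after day $z+1$. A pledge paid after day $m$ is therefore at most $\rho(z+1)\le2\rho z$. ∎

**Lemma 2.** The rule ensures that $\widehat h_t(v)\le\theta_t$. For the second claim, suppose that $v\ge w^\circ$ on the days before $t$. Whenever $v$ has not bought before day $t$, neither has $w^\circ$. So at $y=w^\circ_t$ the left side of the rule is at most $\widehat h_t(w^\circ)\le\theta_t$. Thus $v_t\ge w_t^\circ$. ∎

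### A.2 Proof of Theorem 1

**Upper bound.** Every schedule satisfies $|C-\widehat C|\le2\eta B$. A best response to $\widehat D$ therefore has ratio at most $1+4\eta B$.

It remains to treat $\eta\ge B^{-2/3}$. Take $\rho=\eta^{1/4}\sqrt B\ge B^{1/3}$. Then $m=\lceil\eta^{-1/2}\rceil$, and
$$m\le2\rho,\qquad \eta u\le2\rho/m,\qquad \eta B\le2\rho^2/m .$$
For $j\ge0$, let $v^j$ be the output of the budget rule with all budgets equal to $\theta^j=2^j\cdot4\rho/m$. Output a completion that minimizes
$$\widehat C(\bar v^j)+4\eta B\cdot\mathbf 1[j\ge1].$$

Let $i$ be the least index with $\theta^i\ge C^*+2\rho/m$. Since $\widehat H(w^\circ)\le C^*+\eta u\le\theta^i$, Lemma 2 gives $v^i\ge w^\circ$. Also $\theta^i\le\max\{4\rho/m,4C^*\}$. By Lemmas 1 and 2,
$$C(\bar v^i)\le m\theta^i+\eta u+3\rho C^*=O(\rho C^*).$$
If $i=0$, the penalty ensures that the output has true cost at most $C(\bar v^0)$. If $i\ge1$, its cost is at most $C(\bar v^i)+8\eta B$. In that case $C^*>2\rho/m$, so $\eta B\le\rho C^*$.

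**Lower bound.** In this part, $r,m\ge2$ are integers with $r^2m\le B$. We use the following seasons, for $1\le j\le m$. All have $T=B$, and unlisted prices equal $B$.

- *Quiet:* $p_2=0$.
- *Red $j$:* $p_{j+2}=rm$ and $p_{m+3}=0$.
- *Blue $j$:* $p_{j+2}=rm$.

A schedule *takes* $j$ if $w_{j+2}\ge rm$. If it takes $j$, it costs at least $rm$ in red $j$. Otherwise it costs at least $B$ in blue $j$.

Let $\widehat D$ give each red season probability $1/(2m^2)$, and give the remaining probability to the quiet season. Obtain $D_j$ by moving mass $r/(2B)$ from quiet to blue $j$, with the following parameters and adjustment.

- If $2/B\le\eta<B^{-2/3}$, take $r=m=\lfloor\eta B\rfloor$. The distance from $\widehat D$ is at most $\eta$.
- If $\eta\ge B^{-2/3}$, take $m=\lceil2\eta^{-1/2}\rceil$ and $r=\lfloor\sqrt{B/m}\rfloor$. Also move the mass of red $j$ to quiet. The distance is at most $\eta/8+\eta^{1/4}/(2\sqrt B)\le\eta$.

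For $\eta<2/B$ the lower bound is trivial.

Under $D_j$, pledge $rm$ on day $j+2$ and zero elsewhere. Quiet seasons contribute at most 1 to the expected cost, and rent in red seasons at most 1. Blue $j$ contributes at most $3/2$, and the payment in red $j$ at most $1/2$. Hence $C^*\le4$.

A schedule that takes a fraction $x$ of the indices has cost, averaged over $j$, at least
$$x\Big(1-\frac1m\Big)\frac r2+(1-x)\frac r2\ \ge\ \frac r4 .$$
Every randomized agent therefore has ratio at least $r/16$ on some $D_j$. ∎

### A.3 A selection lemma

We use the following Chernoff bound. If $\widehat\mu$ averages $k$ independent copies of a variable in $[0,W]$ with mean $\mu$, then for $x>0$,
$$\Pr[\mu>2\widehat\mu+x]\le e^{-kx/(8W)}.\tag{1}$$
From now on, $k=\lceil24m^2\ln B\rceil$.

**Lemma 3.** Consider a list of schedules with integer sizes $N\ge0$. Suppose that exactly one has size 0, and that at most $B^N$ have size $N$. Estimate the cost of each by an average $\widetilde C$ over $k$ fresh seasons, which may be shared between schedules. Let $w'$ minimize $\widetilde C+NB/m^2$. Then every $w$ in the list satisfies
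$$\mathbb E[C(w')]\le3C(w)+4N(w)B/m^2+1 .$$

*Proof.* Apply (1) with $W=2B$. Except with probability $B^{-3}+\sum_{N\ge1}B^{-2N}\le2B^{-2}$, all schedules satisfy
$$C\le2\widetilde C+2\max\{N,1\}B/m^2 .$$
Work on this event. If $N(w')\ge1$, minimality gives
$$C(w')\le2\widetilde C(w)+2N(w)B/m^2 .$$
If $N(w')=0<N(w)$, the same bound holds with an extra term $2B/m^2\le 2N(w)B/m^2$. If both sizes are zero, then $w'=w$. In every case,
$$C(w')\le C(w)+2\widetilde C(w)+4N(w)B/m^2 .$$
Take expectations. The exceptional event contributes at most $4/B$. ∎

### A.4 Proof of Theorem 2

**Upper bound.** We show that $2k=O(B^2\rho^{-4}\log B)$ seasons give ratio $O(\rho)$ for each $\rho\in[1,\sqrt B]$. Smaller values of $K$ are covered by Theorem 1 with $\eta=1$.

The learner pledges zero during training. It thus sees all prices until it leaves or the price becomes zero. This determines the outcome of every schedule in that season.

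Let $\widehat D$ be the empirical distribution of the first $k$ seasons. Note that $k\rho/(8u)\ge3m\ln B$. By (1) and a union bound, except with probability $2B^{-2}$,
$$H(v)\le2\widehat H(v)+\rho\qquad\text{for all }v\in\{0,\dots,u\}^m.\tag{2}$$

For $a\in\mathbb Z_{\ge0}^m$, let $v^a$ be the output of the budget rule with $\theta_t=(a_t+1)\rho/m$. Give $\bar v^a$ the size $\sum_ta_t$. At most $m^N\le B^N$ vectors have size $N$, so we can select a schedule by Lemma 3, using the second $k$ seasons.

For the analysis, take $a_t=\lfloor m\widehat h_t(w^\circ)/\rho\rfloor$. Lemma 2 gives $v^a\ge w^\circ$ and $\widehat H(v^a)\le\widehat H(w^\circ)+\rho$. When (2) holds, Lemma 1 yields
$$C(\bar v^a)\le2\widehat H(w^\circ)+3\rho+3\rho C^* .$$
The size $N$ of this schedule satisfies
$$\frac{NB}{m^2}\le\frac{B}{m\rho}\,\widehat H(w^\circ)\le\rho\,\widehat H(w^\circ).$$
Finally, $\mathbb E\,\widehat H(w^\circ)=H(w^\circ)\le C^*$ and $C^*\ge1$. So the output has expected cost $O(\rho C^*)$.

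**Lower bound.** We use Assouad's method. Take $m=\lceil\sqrt{2K}\rceil$ and $r=\lfloor\sqrt{B/m}\rfloor$. We may assume $r\ge2$, since otherwise the bound is trivial. Use the seasons of Section A.2.

Color each index $j\le m$ red or blue by a fair coin. If $j$ is red, the season red $j$ gets probability $1/m^2$. If $j$ is blue, the season blue $j$ gets probability $1/(rm^2)$. The remaining probability goes to quiet. Pledging $rm$ on exactly the days of the blue indices gives
$$C^*\le1+(m+2)/m+1\le4 .$$

Call it an *error* to take a red index or to omit a blue one. Each error contributes at least $r/m$ to the expected cost, and different errors concern different seasons.

Changing one color changes the law of $K$ seasons by at most $K/m^2\le1/2$ in total variation. Hence the output errs on each index with probability at least $1/4$. Its expected cost is at least $r/4$, so the ratio is at least $r/16$. ∎

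### A.5 Proof of Theorem 3

In this range $m\le2\rho$ and $U\le B$. We first show that if $\min\{C^*,U\}\le\theta\le U$, then with probability at least $1-B^{-2}$, Algorithm 1 ends with
$$v\ge w^\circ,\qquad H(v)=O(m\theta\log^2B).\tag{3}$$
This is clear if $\theta=U$. So assume that $\theta\ge C^*$.

**Domination.** We show by induction that level $L$ ends with $v_t\ge\min\{w^*_t,L\}$ for all $t\le m$. At the start of the level this holds with $L/2$ in place of $L$. Therefore, throughout the level,
$$w_t^*>v_t\quad\Longrightarrow\quad w_t^*>L/2.\tag{4}$$

In a pass with step $s$, call day $t$ *safe* if $v_t+s\le\min\{w^*_t,L\}$. Suppose that the learner buys on a safe day $t$. In the same season, $w^*$ buys on some day $t'\le t$. We have $w^*_{t'}>v_{t'}$: by safety if $t'=t$, and because the learner's pledge failed if $t'<t$. By (4), the season costs $w^*$ more than $L/2$.

By Markov's inequality, such seasons have probability at most $2\theta/L$. Their number in the pass is binomial with mean at most $2\Lambda$. It reaches $12\Lambda$ with probability at most $2^{-12\Lambda}$. Outside this event, every safe day is raised.

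It follows that a pass starting with $v_t>\min\{w_t^*,L\}-2s$ ends with $v_t>\min\{w_t^*,L\}-s$. The starting condition holds for $s=L/2$. The pass with $s=1$ completes the induction. Since $U\ge u$, the final prefix dominates $w^\circ$.

**Cost.** During a pass, consider the event that the current schedule buys on a day in the current set $R$. This event can only shrink when a day is removed from $R$. Indeed, the removal changes the outcome only in seasons that previously bought on that day.

Put $x=24m\theta/L$. We claim that the final event has probability at most $x$, and we may assume that $x<1$. If the claim fails, then in every season of the pass the event had conditional probability greater than $x$.

Generate the indicators of these events by comparing their conditional probabilities with independent uniform variables. When the claim fails, the number of occurrences is at least the number of uniform variables below $x$. The latter number is binomial with mean $24m\Lambda$. The removal rule, however, allows at most $12m\Lambda$ occurrences. So the claim fails with probability at most $e^{-3m\Lambda}\le B^{-6}$.

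If the raised prefix buys on a day outside $R$, then the old prefix buys on the same day and pays the same pledge. The pass therefore increases $H(v)$ by at most $Lx=24m\theta$. Initially $H(v)\le\theta$, and there are $O(\log^2B)$ passes. A union bound over the passes proves (3).

**Choosing $\theta$.** Let $\theta_0$ be the least power of two that is at least $\max\{1,\rho/m\}$. Then $\theta_0\le2\rho/m$. Also $\theta_0\le U$, because $\rho/m\le\rho^3/B\le B/\rho$.

Run Algorithm 1 for $\theta=\theta_0,2\theta_0,\dots,U$. Give the first result size 0 and all the others size 1. Select by Lemma 3, playing each candidate for $k$ seasons. This requires only one-bit feedback, since the agent knows its own cost.

Consider the least guess $\theta\ge\min\{C^*,U\}$. It satisfies $\theta\le\max\{\theta_0,2C^*\}$, so $m\theta=O(\rho C^*)$. By (3) and Lemma 1, its result has expected cost $O(\rho C^*\log^2B)$. If this result has size 1, then $C^*>\theta_0\ge\rho/m$, and so
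$$B/m^2\le\rho^2/m\le\rho C^* .$$
Lemma 3 now gives the claimed ratio.

Since $U/\theta_0\le2m^2$, summing over guesses, levels and steps gives $O(m^2\log^2B)$ seasons. The selection stage obeys the same bound. Each season takes polynomial time.

For the last assertion of the theorem, choose $\rho$ so that the learner uses at most $K$ seasons. If $K$ is too small for $\rho=\sqrt B$, use the uninformed bound $O(\sqrt B)$. The matching lower bound comes from Theorem 2. ∎

### A.6 Proof of Theorem 4

**Parameters.** Fix an integer $d\ge2$ and a prime $q>d$, to be chosen at the end. Put
$$\lambda=2^d-1,\qquad M=2^dq^{2d},\qquad A_1=q^{d+1}M,\qquad A_2=2^\lambda q^2A_1,\qquad G=\frac{\sqrt q}{2\lambda\sqrt d}.$$
We will ensure that
$$qA_2\le B\qquad\text{and}\qquad G\ge1.\tag{5}$$

**Lines and labels.** A *line* is a set $\{x+se:s\in\mathbb F_q\}\subseteq\mathbb F_q^d$ whose direction $e$ lies in $\{0,1\}^d\setminus\{0\}$. Each point lies on exactly $\lambda$ lines, and there are $\lambda q^{d-1}$ lines.

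A *label* of a line is a function on it given by a polynomial of degree at most $d$ in $s$. Each line has $q^{d+1}$ labels. Two distinct labels agree at no more than $d$ points.

Let $\mathcal F$ be the set of all $q^{2^d}$ multilinear polynomials in $d$ variables over $\mathbb F_q$. For $f\in\mathcal F$, every restriction $f|_\ell$ to a line is a label. For any point $x$, the restrictions to the $\lambda$ lines through $x$ determine $f$. Indeed, they give its values on $x+\{0,1\}^d$, and a multilinear polynomial is determined by these values.

**The calendar.** First comes one *shield day* $(\ell,g)$ for each line $\ell$ and each label $g$ of $\ell$. Next comes one *target day* $(x,b)$ for each $x\in\mathbb F_q^d$ and $b\in\mathbb F_q$. These take $\lambda q^{2d}+q^{d+1}<M$ days.

A shield $(\ell,g)$ *guards* the target $(x,b)$ if $x\in\ell$ and $g(x)=b$.

**The distributions.** Every season has $T=B$, and unlisted prices equal $B$. The distribution $D_0$ has three kinds of seasons.

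- *Gate*, with probability $M/A_1$. Choose a uniform target $(x,b)$ and give it price $A_2$. Each shield guarding it is independently *open* with probability $1/2$. Open shields have price $A_1$. Day $M$ has price 0.
- *Demand*, with probability $M/A_2$. Choose a uniform point $x$. All $q$ targets $(x,b)$ have price $A_2$.
- *Toll*, with the remaining probability, which is at least $3/4$. One uniform shield has price $A_1$. Day $M$ has price 0.

For $f\in\mathcal F$, the distribution $D_f$ differs from $D_0$ only in gate seasons with $b=f(x)$. In these, we condition the open/closed bits on the following event: an odd number of the $\lambda$ shields $(\ell,f|_\ell)$ with $x\in\ell$ are open.

Write $C_0$ and $C_f$ for expected costs under $D_0$ and $D_f$.

**Claim 1.** For each $f$, some schedule has $C_f\le4M$.

*Proof.* Pledge $A_1$ on every shield $(\ell,f|_\ell)$, pledge $A_2$ on every target $(x,f(x))$, and pledge zero elsewhere. Every season ends by day $M$, so the rent is at most $M$.

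The schedule uses a fraction $q^{-d-1}$ of the shields. Toll payments therefore contribute at most $q^{-d-1}A_1=M$. Demand payments contribute exactly $M$.

A gate season never ends on a target day. If $b\ne f(x)$, the schedule makes no pledge on the target. If $b=f(x)$, the parity condition forces one of the schedule's shields to be open, and it buys there. So gate payments contribute at most $(M/A_1)A_1=M$. ∎

The offline optimum of a toll season is $M-1$. The expected offline optimum is thus at least $M/2$, which proves (a).

**Claim 2.** Every schedule $w$ has $C_0(w)\ge MG/2$.

*Proof.* Let $Y$ be the set of shields on which $w$ pledges at least $A_1$. Let $Z$ be the set of targets on which it pledges at least $A_2$. Call a point $x$ *served* if $(x,b)\in Z$ for some $b$.

*Case 1: $|Y|\ge G\lambda q^{d-1}$.* In a toll season whose shield lies in $Y$, the schedule buys before day $M$ and pays at least $A_1$. Hence
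$$C_0(w)\ge\tfrac12\,Gq^{-d-1}A_1=MG/2 .$$

*Case 2: at least a quarter of the points are not served.* In a demand season at such a point, the schedule either pays a pledge of $B$ or rents for $B$ days. By (5),
$$C_0(w)\ge\frac{M}{A_2}\cdot\frac B4\ge\frac{Mq}4 .$$

*Case 3: neither case applies.* Call $x$ a *collision* if $Y$ contains two distinct labels of one line through $x$ that agree at $x$. A line with $y$ labels in $Y$ creates at most
$$\min\{q,\,dy^2\}\le y\sqrt{dq}$$
collisions. The total number of collisions is therefore at most
$$|Y|\sqrt{dq}<G\lambda q^{d-1}\sqrt{dq}=q^d/2 .$$
So at least a quarter of all points are served and are not collisions.

For each such point $x$, choose one target $(x,b)\in Z$. The chosen targets form at least a fraction $1/(4q)$ of all targets. Each is guarded by at most $\lambda$ shields of $Y$, at most one on each line through $x$.

In a gate season at a chosen target, these shields are all closed with probability at least $2^{-\lambda}$. The schedule then buys on the target day, or earlier with a pledge of $B$. In either case it pays at least $A_2$. Hence
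$$C_0(w)\ge\frac M{A_1}\cdot\frac1{4q}\cdot2^{-\lambda}A_2=\frac{Mq}4 .$$

Since $q/4\ge G/2$, the claim holds in all three cases. ∎

**Claim 3.** For uniform $f\in\mathcal F$, the expected cost of any one-bit learner in its $j$-th season under $D_f$ is at least
$$MG/2-4Bj\,q^{-2^d}.$$

*Proof.* By conditioning on its coins, we may assume that the learner is deterministic.

Define the *record* of a season as follows. It contains the kind of the season and the chosen target, point or shield. In a gate season, let $Y$ be defined from the current schedule as in Claim 2. List the shields of $Y$ that guard the target, in calendar order. The record *reads* their open/closed bits up to and including the first open one, or reads them all if none is open.

The record and the schedule determine the day of purchase. Indeed, pledges on shields outside $Y$ fail whether or not those shields are open, and the season cannot continue past an open shield of $Y$. The records therefore determine the learner's observations, its costs and its subsequent schedules.

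A record *exposes* $f$ if it is a gate record at a point $x$ and it reads all $\lambda$ shields $(\ell,f|_\ell)$ with $x\in\ell$.

Under an odd-parity condition, every proper subset of the constrained bits is uniform. So, given the schedule, a record that does not expose $f$ has the same probability under $D_f$ as under $D_0$. Multiplying conditional probabilities, the same holds for any sequence of records none of which exposes $f$.

We now bound the number of exposed polynomials under $D_0$. The $\lambda$ restrictions through $x$ determine $f$. Hence a record that reads $N$ shields exposes at most $\binom N\lambda$ polynomials. Whatever the schedule, $\Pr[N\ge i]\le2^{1-i}$. The expected number of polynomials exposed in one season is therefore at most
$$\sum_{i\ge\lambda}\binom i\lambda2^{-i}=2 .$$

Let $X$ be the learner's cost in season $j$. Let $E_f$ be the event that one of the first $j$ records exposes $f$. Then
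$$\mathbb E_f[X]\ \ge\ \mathbb E_f[X\mathbf 1_{E_f^c}]\ =\ \mathbb E_0[X\mathbf 1_{E_f^c}]\ \ge\ \mathbb E_0[X]-2B\Pr\nolimits_0[E_f].$$
The $j$-th season is independent of the schedule used in it, so Claim 2 gives $\mathbb E_0[X]\ge MG/2$. The average of $\Pr_0[E_f]$ over $f$ is at most $2j/|\mathcal F|$. This proves the claim. ∎

**Choosing $d$ and $q$.** Let $d\ge2$ be the least integer such that
$$2^d\ge(12d+16)(\kappa+2).$$
Then $d=O(\log\kappa)$ and $2^d=O(\kappa\log\kappa)$. If $c$ is small enough, the hypothesis on $\kappa$ gives $2^{d+\lambda}\le\sqrt B$.

Let $Q=B^{1/(6d+8)}$, and choose a prime $q\in[Q/2,Q]$ by Bertrand's postulate. We have $\log Q=\Omega(\log B/\log\log B)$, while $\lambda=O(\log B)$. So for large $B$, uniformly in $\kappa$,
$$q>d,\qquad q\ge B^{1/(12d+16)},\qquad G\ge16q^{1/3}.$$
Also $qA_2=2^{d+\lambda}q^{3d+4}\le B$, so (5) holds. In particular, the calendar fits into $B$ days and all prices are at most $B$.

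By the choice of $d$, we have $q^{2^d}\ge B^{\kappa+2}\ge4B(B^\kappa+1)$. For $j\le B^\kappa+1$, Claim 3 therefore gives expected cost at least
$$\frac{MG}2-1\ \ge\ \frac{MG}4\ \ge\ 4Mq^{1/3}\ \ge\ 4M\cdot B^{1/(36d+48)}.$$
Since $d=O(\log\kappa)$, this proves (b), after decreasing $c$ if necessary.

For (c), the distributions $D_f$ and $D_0$ differ only on gate seasons with $b=f(x)$. These have probability $q^{-d-2}\le B^{-1/12}$. Moreover, $\kappa<\lambda$, so a set of at most $\kappa$ days never contains all the bits of a parity condition. The prices on such a set have the same law under both distributions.

Finally, regard the output of a learner after $K\le B^\kappa$ seasons as its schedule for season $K+1$. By (a) and (b), its ratio is at least $B^{c/\log\kappa}$ for some $f$. ∎

### A.7 Proof of Corollary 1

Take $\kappa=\max\{2,\lceil a/b\rceil\}$ and $K=B^\kappa$. By hypothesis and Theorem 4(a), the algorithm's expected average cost per season is at most $4\gamma M+1$ under every $D_f$. By Theorem 4(b), the average of this quantity over $f$ is at least $4M\cdot B^{c/\log\kappa}$. Hence $\gamma\ge B^{c/\log\kappa}-1$, and we may take $\delta=c/(2\log\kappa)$. ∎
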